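\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\def\opt{{\sf OPT}}

\title{A Simple Approximation Scheme for Graph Pricing\\ on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller puts a price on every vertex of a graph. Each of the $m$ edges is a consumer, who buys her two endpoints if their total price is within her budget. Chalermsook, Kintali, Lipton and Nanongkai gave a {\sf PTAS} for maximizing the revenue on graphs that exclude a fixed minor, and hence on graphs of bounded genus. Their proof depends on the Robertson--Seymour structure theorem.

We give a short proof from first principles. On $K_h$-minor-free graphs, our deterministic algorithm earns a $1-\epsilon$ fraction of the optimum, in time bounded both by $m^{O(h^4/\epsilon)}$ and by $(h/\epsilon)^{O(h^4/\epsilon)}m^{O(1)}$. The main step is a single recursion on separators, which deletes at most an $\epsilon$ fraction of the weight of a vertex-weighted $K_h$-minor-free graph and leaves treewidth $O(h^4/\epsilon)$.
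\end{abstract}

\section{Introduction}

A seller has an unlimited supply of $n$ products, which are the vertices of a graph $G=(V,E)$. Each of the $m$ edges $e=uv$ is a consumer with a budget $B_e$; parallel edges are allowed. At prices $p:V\to\mathbb{R}_{\ge0}$, the seller's revenue is
\[
\sum_{e=uv\in E:\ p(u)+p(v)\le B_e}\bigl(p(u)+p(v)\bigr).
\]
The {\em graph vertex pricing} ({\sf GVP}) problem asks for prices attaining the largest revenue, which we denote by $\opt$.

Guruswami et al.~\cite{GHK} introduced the problem and proved it {\sf APX}-hard, and Balcan and Blum~\cite{BB} found a $4$-approximation. Chalermsook, Kintali, Lipton and Nanongkai~\cite{CKLN} studied restricted classes of graphs. Their main algorithmic theorem is a {\sf PTAS} on $H$-minor-free graphs, for every fixed $H$. It combines an {\sf FPTAS} for bounded treewidth with a theorem of Demaine, Hajiaghayi and Kawarabayashi~\cite{DHK} (see also~\cite{DDO}): the vertices of an $H$-minor-free graph can be split into $k+1$ classes, any $k$ of which induce treewidth $O_H(k)$. Nearly all of the difficulty lies in that theorem, which is derived from the graph minor structure theorem.

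The simplest alternative we know of is Dvo\v{r}\'ak's Baker game~\cite{DvoGame}, which avoids the structure theorem. Combined with the work of Romero, Wrochna and \v{Z}ivn\'y~\cite{RWZ}, it gives a {\sf PTAS} for Max-2-CSP on minor-free graphs, and so for {\sf GVP} once prices are rounded. That proof uses a partition into geodesic pieces with a chordal quotient, a winning strategy for chordal graphs, and two lemmas for composing strategies. The treewidth bound produced by its nested recursion is far from linear in $1/\epsilon$.

In this paper we obtain the linear bound directly from balanced separators, and we construct the separators from shortest paths.

\subsection{Our Results}

\paragraph{Minor-free and bounded genus graphs:} We prove the theorem of \cite[Section~4.2]{CKLN} and its corollary for bounded genus, without using any outside result on minors or treewidth. The theorem is stated there with an exponent that depends only on $H$, while the proof gives time $m^{O_H(1/\epsilon)}$. Theorem~\ref{thm:main} covers both readings. With $h=|V(H)|$, our running time is $m^{O(h^4/\epsilon)}$, and for fixed $h$ and $\epsilon$ it is a polynomial of absolutely bounded degree. We recover the {\sf FPTAS} for bounded treewidth on the way. The other results of~\cite{CKLN} (hardness, integrality gaps, $k$-partite and bounded-degree graphs) are not treated here.

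\paragraph{Deleting a light set of vertices:} In pricing, the loss from giving a product away can be bounded in advance. So we need only one light set of vertices to delete, rather than a partition. We show that deleting at most a $\delta$ fraction of the weight of a $K_h$-minor-free graph suffices to reach treewidth $O(h^4/\delta)$ (Theorem~\ref{thm:delete}).

The algorithm finds a separator, keeps its heavy vertices in a bag, deletes its light vertices, and recurses. The obvious analysis pays once per level of recursion and loses a factor of $\log n$. To avoid this, we truncate the weights at the threshold $\lambda$ between light and heavy, and we balance the {\em squares} of the truncated weights. A vertex of weight $w$ then pays in proportion to $\min\{\lambda,w^2/\lambda\}$. The threshold falls geometrically along the recursion, so these terms sum to $O(w)$.

\paragraph{Sources of the ideas:} To our knowledge, this truncation and charging argument is new. The other ingredients are adapted from earlier work. Recursive separation with geometric charging goes back to Lipton and Tarjan~\cite{LT}, and halving the boundary at each step is the standard way to build a tree decomposition~\cite{RS}. Separators that are cheap apart from a few heavy vertices were studied by Dvo\v{r}\'ak~\cite{DvoSep,DvoWeighted}. The closest precedent is~\cite{DvoSep}, which has a deletion theorem for more general graph classes, with a treewidth bound that grows polylogarithmically in $n$.

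Our separator bound (Lemma~\ref{lem:sep}) is due to Djidjev~\cite{Dji} for planar graphs. Up to the dependence on $h$, Marx, Pilipczuk and W\k{e}grzycki~\cite[Theorem~1.2]{MPW} proved it for minor-free graphs, using the structure theorem. We prove it by a weighted variant of the argument of Alon, Seymour and Thomas~\cite{AST}.

\paragraph{Organization:} Section~\ref{sec:prelim} reduces the set of prices, and Section~\ref{sec:tw} gives the dynamic program. Section~\ref{sec:minor} proves the main theorem. Section~\ref{sec:open} lists two questions.

\section{Preliminaries}\label{sec:prelim}

We discard consumers with budget zero and then isolated vertices, so $n\le 2m$. We assume $m\ge2$. Running times count arithmetic operations, on numbers whose length is polynomial in the input length and $1/\epsilon$. From here on, all constants hidden by $O(\cdot)$ are absolute.

For a function $f$ on vertices, $f(U)$ means $\sum_{v\in U}f(v)$. We write $N(U)$ for the set of vertices outside $U$ that have a neighbor in $U$. A vertex set is {\em connected} if it induces a connected graph, and two disjoint sets are {\em adjacent} if an edge joins them. A graph is {\em $K_h$-minor-free} if it does not contain $h$ disjoint, pairwise adjacent, connected sets. An $H$-minor-free graph is $K_h$-minor-free for $h=|V(H)|$.

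\paragraph{Rounded prices and free products:} Let the {\em weight} of a product be the most it can earn when all other products are free:
\[
w(v)=\max_{t\ge0}\ t\cdot|\{e\ni v: B_e\ge t\}|.
\]
The maximum is attained at one of the budgets, which we call $t_v$. Let $B$ be the largest budget, and note that $B\le\opt$. For $0<\delta\le 1/2$, define
\[
Q=\{0\}\cup\bigl\{(1-\delta)^iB:\ i=0,1,\dots,\lceil\delta^{-1}\ln(2m/\delta)\rceil\bigr\}.
\]
The first part of the next lemma is the argument of Balcan and Blum~\cite{BB}. The second is standard rounding.

\begin{lemma}\label{lem:prices}
We have $w(V)\le4\,\opt$. Moreover, for every $Z\subseteq V$, some $p:V\to Q$ that is zero on $Z$ has revenue at least $(1-2\delta)\opt-w(Z)$.
\end{lemma}

\begin{proof}
Price each $v$ at $t_v$ or at $0$ by an independent fair coin. A consumer $e=uv$ with $B_e\ge t_v$ pays $t_v$ for $v$ whenever $p(v)=t_v$ and $p(u)=0$. Hence the expected revenue is at least $w(V)/4$.

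Now take optimal prices $p^*$, which we may assume are at most $B$, and let $b(v)$ be the number of consumers who buy $v$. Then $\opt=\sum_v b(v)p^*(v)$, each term satisfies $b(v)p^*(v)\le w(v)$, and $b(V)\le2m$. Lowering prices loses none of these buyers. Rounding $p^*(v)$ down to $Q$ lowers it by at most $\delta p^*(v)+\delta B/(2m)$, so rounding all prices costs at most $\delta\,\opt+\delta B\le2\delta\,\opt$. Setting the prices on $Z$ to zero costs at most a further $w(Z)$.
\end{proof}

\paragraph{Treewidth:} A {\em tree decomposition} of a graph is a tree whose nodes carry vertex sets, called {\em bags}. The bags containing any given vertex must form a nonempty subtree, and the ends of any edge must share a bag. The graph has treewidth at most $\tau$ if it has a tree decomposition whose bags have size at most $\tau+1$.

\section{{\sf FPTAS} on bounded treewidth graphs}\label{sec:tw}

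We use the usual dynamic program, as in~\cite{CKLN}, allowing for a set of free products.

\begin{lemma}\label{lem:dp}
Given $Z\subseteq V$ and a tree decomposition of $G-Z$ with $O(n)$ bags, each of size at most $\beta$, we can find the best $p:V\to Q$ that is zero on $Z$ in time $|Q|^\beta m^{O(1)}$.
\end{lemma}

\begin{proof}
With the prices on $Z$ fixed, the revenue is a sum of terms, each depending only on the prices in one bag. Root the tree, and take a leaf bag $W$ with parent $W'$. The vertices of $W\setminus W'$ lie in no other bag, so the terms involving them depend only on the prices in $W$. Replace these terms by the maximum of their sum over the prices of $W\setminus W'$. This is a single term, tabulated over the prices of $W\cap W'$. Delete the leaf and repeat. When only the root remains, try all of its prices, and recover the other prices from the stored maximizers.
\end{proof}

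Taking $Z=\emptyset$ and $\delta=\epsilon/2$ in Lemmas~\ref{lem:prices} and~\ref{lem:dp} gives the {\sf FPTAS} of~\cite{CKLN}: revenue $(1-\epsilon)\opt$ in time $(m/\epsilon)^{O(\tau)}$ on graphs of treewidth $\tau$. The tree decomposition for this case can be found in time $O(n^{\tau+2})$~\cite{ACP}. The next section does not need that fact, since it builds its own decomposition.

\section{Minor-Free and Bounded Genus Graphs}\label{sec:minor}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $h$, an instance of {\sf GVP} on a $K_h$-minor-free graph, and $0<\epsilon\le1/2$, finds prices with revenue at least $(1-\epsilon)\opt$. Its running time is at most
\[
\min\bigl\{\,m^{O(h^4/\epsilon)},\ (h/\epsilon)^{O(h^4/\epsilon)}\,m^{O(1)}\bigr\}.
\]
\end{theorem}

By Euler's formula, a graph of genus $g$ is $K_h$-minor-free for some $h=O(\sqrt{g+1})$. This gives the following, with no embedding required as input.

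\begin{corollary}
On graphs of genus at most $g$, and for $0<\epsilon\le1/2$, prices with revenue at least $(1-\epsilon)\opt$ can be found in time $m^{O((g+1)^2/\epsilon)}$.
\end{corollary}

The graph theory that we need is contained in the next statement.

\begin{theorem}\label{thm:delete}
Let $G=(V,E)$ be a $K_h$-minor-free graph with positive vertex weights $w$, and let $0<\delta\le1$. In time $(n+m)^{O(1)}$ we can find a set $Z\subseteq V$ with $w(Z)\le\delta\,w(V)$, and a tree decomposition of $G-Z$ with at most $2n$ bags, each of size $O(h^4/\delta)$.
\end{theorem}

We first deduce the approximation scheme, and then prove Theorem~\ref{thm:delete} in the two subsections that follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\epsilon/6$. Apply Theorem~\ref{thm:delete} with the weights of Section~\ref{sec:prelim}, and then apply Lemma~\ref{lem:dp}. By Lemma~\ref{lem:prices}, the revenue is at least $(1-2\delta)\opt-4\delta\,\opt=(1-\epsilon)\opt$.

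The time is $|Q|^\beta m^{O(1)}$, where $|Q|=O(\epsilon^{-2}\ln m)$, $\beta=O(h^4/\epsilon)$ and $1\le\beta\le2m$. Since $(\ln m)^\beta\le \beta!\,m$, the second bound follows. The first is immediate if $1/\epsilon\le m$. If $1/\epsilon>m$, then $|Q|^\beta\le(1/\epsilon)^{O(m)}\le m^{O(1/\epsilon)}$.
\end{proof}

\subsection{Separators}

In this subsection every vertex has a {\em cost} $x(v)>0$, and $L>0$ satisfies $\sum_v x(v)^2\le L^2$. We begin with a vertex form of the classical length--width inequality (cf.~\cite{Duf}). An $A$--$A'$ path is a path that starts in $A$ and ends in $A'$; it may be a single vertex.

\begin{lemma}\label{lem:pathcut}
For vertex sets $A,A'$ in any graph with such costs, we can find in polynomial time a set $T$ with $x(T)\le L$ that either is the vertex set of an $A$--$A'$ path or meets every $A$--$A'$ path.
\end{lemma}

\begin{proof}
Let $d(v)$ be the least cost of a path from $A$ to $v$, counting both ends, or $\infty$ if there is none. If $d(v)\le L$ for some $v\in A'$, return that path. Otherwise, for $t\in[0,L]$, let
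\[
T_t=\{v:\ d(v)-x(v)\le t<d(v)\}.
\]
On any $A$--$A'$ path, the first vertex with $d(v)>t$ lies in $T_t$. For uniformly random $t$, a vertex $v$ lies in $T_t$ with probability at most $x(v)/L$, so the expected cost of $T_t$ is at most $\sum_v x(v)^2/L\le L$. There are only $O(n)$ distinct sets $T_t$, and we return the cheapest.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $G=(V,E)$ be a $K_h$-minor-free graph with such costs, and let $\mu:V\to\mathbb{R}_{\ge0}$. In polynomial time we can find $S\subseteq V$ with $x(S)\le h^2L$ such that every component $U$ of $G-S$ has $\mu(U)\le\mu(V)/2$.
\end{lemma}

\begin{proof}
Call a set $U$ {\em big} if $\mu(U)>\mu(V)/2$. Two disjoint sets cannot both be big. If $G$ has no big component, return $\emptyset$. Otherwise we maintain a big connected set $C$ and a list of at most $h-1$ disjoint connected sets outside $C$. Each listed set is adjacent to $C$, and together they cover $N(C)$. Initially $C$ is the big component and the list is empty.

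Each round chooses a nonempty $T\subseteq C$ with $x(T)\le L$, in one of three ways.
\begin{itemize}
\item[(a)] If the listed sets are pairwise adjacent, let $T$ consist of any one vertex of $C$. The listed sets and $C$ form a clique minor, so in this case at most $h-2$ sets are listed.
\end{itemize}
Otherwise take two nonadjacent listed sets $D,D'$, where $D'$ joined the list later. Apply Lemma~\ref{lem:pathcut} in $G[C]$ to $A=N(D)\cap C$ and $A'=N(D')\cap C$.
\begin{itemize}
\item[(b)] If it returns a path, let $T$ be that path.
\item[(c)] If it returns a set meeting all $A$--$A'$ paths, let $T$ be an inclusion-minimal subset that still does so. This is nonempty because $C$ is connected.
\end{itemize}

If $G[C\setminus T]$ has no big component, return $S=N(C)\cup T$. Every component of $G-S$ is a component of $G[C\setminus T]$ or is disjoint from $C$, so none is big.

Otherwise let $C'$ be the big component of $G[C\setminus T]$. Since $N(C')\subseteq N(C)\cup T$, we need the list to cover $T$. In case (a), append $T$ as a new set. In case (b), add $T$ to $D'$, which thereby becomes adjacent to $D$.

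In case (c), the connected set $C'$ avoids $T$, so one of $D,D'$ is not adjacent to $C'$. Call it $D^*$. By minimality, each $v\in T$ lies on an $A$--$A'$ path in $G[C]$ that meets $T$ only in $v$. Take the segment of this path from $v$ to the end on the side of $D^*$. The segment avoids $C'$: otherwise its end would lie in $C'$, making $C'$ adjacent to $D^*$. Add all these segments to $D^*$. The enlarged set is connected, contains $T$, and meets $N(C')$ only in vertices of $T$.

In all cases, finish the round by replacing $C$ with $C'$ and discarding the listed sets that are not adjacent to it. The invariants hold again and $C$ has shrunk, so there are at most $n$ rounds.

It remains to bound $x(S)$. Follow the quantity $x(F\cap N(C))$ for one listed set $F$. It is at most $L$ when $F$ is created, and again whenever $F$ is enlarged in case (c). Apart from that, it increases only when $F$ receives a path in case (b), and then by at most $L$. Each such path makes $F$ adjacent to an older listed set for the first time, and at most $h-2$ older sets were listed when $F$ was created. So the quantity never exceeds $(h-1)L$, and $x(S)\le(h-1)^2L+L\le h^2L$.
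\end{proof}

\subsection{The deletion algorithm}

We now prove Theorem~\ref{thm:delete}. Scale the weights to have total $n$, and then add $1$ to each. Now $w(v)\ge1$ for all $v$ and $w(V)=2n$, and it suffices to achieve $w(Z)\le(\delta/2)\,w(V)$ for these new weights. Put
\[
k=\lceil256h^2/\delta\rceil,\qquad s=4h^2k.
\]
For a threshold $\lambda\in\{1,2,4,\dots\}$, define
\[
x_\lambda(v)=\min\{1,\ w(v)/\lambda\},\qquad M_\lambda(C)=\sum_{v\in C}x_\lambda(v)^2 .
\]

\paragraph{Algorithm description:} The procedure ${\sf Split}(C,X)$ takes a nonempty set $C$ of unprocessed vertices and a {\em boundary} $X$, disjoint from $C$, with $|X|\le2s$. We start with $Z=\emptyset$ and call ${\sf Split}(V,\emptyset)$.

\begin{enumerate}
\item Let $\lambda$ be the least threshold with $M_\lambda(C)\le k^2$. Define costs $x=x_\lambda$ on $C$ and $x=1$ on $X$.
\item Apply Lemma~\ref{lem:sep} twice to $G[C\cup X]$, with costs $x$ and $L=2k$. The first time, let $\mu=x^2$ on $C$ and $\mu=0$ on $X$. The second time, let $\mu$ be the indicator of $X$. Let $S$ be the union of the two separators, so that $x(S)\le s$.
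\item Let $Y=\{v\in S: x(v)=1\}$. Create the bag $X\cup Y$, and add $S\setminus Y$ to $Z$.
\item For each component $C'$ of $G[C\setminus S]$, call ${\sf Split}\bigl(C',\,N(C')\cap(X\cup Y)\bigr)$, and make its bag a child of the current bag.
\end{enumerate}

Step~1 tries $O(\log (2n))$ thresholds, since any $\lambda\ge2n$ qualifies. Step~2 is allowed because the squared costs sum to at most $k^2+2s\le4k^2$. The first separator ensures that each component $C'$ in Step~4 satisfies
\begin{equation}\label{eq:half}
M_\lambda(C')\le M_\lambda(C)/2 .
\end{equation}
The second ensures that $C'$ has at most $|X|/2\le s$ neighbors in $X\setminus S$. Since $X\cap S\subseteq Y$ and $|Y|\le s$, the new boundary has size at most $2s$, as required. Every bag therefore has size at most $3s=O(h^4/\delta)$.

By \eqref{eq:half}, $C'$ is a proper subset of $C$. So the sets $C$ of the various calls are distinct, and any two are nested or disjoint. Hence there are at most $2n$ calls, and the running time is polynomial. Two claims complete the proof.

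\begin{claim}
The bags form a tree decomposition of $G-Z$.
\end{claim}

\begin{proof}
The calls with $v\in C$ form a path from the root, ending at the unique call with $v\in S\cap C$. We call this the {\em home} of $v$. There, $v$ enters either $Z$ or the bag, and no other call can add $v$ to $Z$. Since $N(C')\subseteq N(C)\cup(S\cap C)$ in Step~4, induction gives $X=N(C)\setminus Z$ in every call. In particular, all bags avoid $Z$.

If $v$ is in the bag of a call other than its home, then $v\in X$ there, so $v$ is also in the parent bag. Thus the bags containing a vertex $v\notin Z$ form a subtree rooted at its home.

For an edge $uv$ of $G-Z$, consider the last call with $u,v\in C$. It is the home of one of them, say $u$. Either it is also the home of $v$, or $u\in N(C)\setminus Z=X$ at the home of $v$. In both cases $u$ and $v$ share a bag.
\end{proof}

\begin{claim}
$w(Z)\le(128h^2/k)\,w(V)\le(\delta/2)\,w(V)$.
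\end{claim}

\begin{proof}
A call with $\lambda=1$ has all costs equal to $1$ and deletes nothing. In a call with $\lambda>1$, the minimality of $\lambda$ gives $k^2<M_{\lambda/2}(C)\le4M_\lambda(C)$, so
\begin{equation}\label{eq:window}
k^2/4<M_\lambda(C)\le k^2 .
\end{equation}
Each vertex deleted by this call has $w(v)=\lambda x(v)$. The weight it deletes is therefore at most
\[
\lambda s\ \le\ \frac{4s}{k^2}\,\lambda M_\lambda(C)\ =\ \frac{16h^2}{k}\sum_{v\in C}\min\Bigl\{\lambda,\ \frac{w(v)^2}{\lambda}\Bigr\}.
\]
Charge each $v\in C$ its term on the right.

Fix a vertex $v$. The calls that charge $v$ are nested, and at most two of them use any given threshold $\lambda>1$. Indeed, by \eqref{eq:half} a third would have $M_\lambda(C)\le k^2/4$, contradicting \eqref{eq:window}. Summing over the powers of two, the total charge to $v$ is at most
\[
2\cdot\frac{16h^2}{k}\Bigl(\sum_{\lambda\le w(v)}\lambda+\sum_{\lambda>w(v)}\frac{w(v)^2}{\lambda}\Bigr)
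\ \le\ \frac{32h^2}{k}\bigl(2w(v)+2w(v)\bigr)\ =\ \frac{128h^2}{k}\,w(v).\qedhere
\]
\end{proof}

This proves Theorem~\ref{thm:delete}, and with it Theorem~\ref{thm:main}.

\section{Open Problems}\label{sec:open}

We have not tried to optimize the factor $h^4$ in Theorem~\ref{thm:delete}. How far can it be lowered by an argument of similar length? Also, our recursion finds one light set for a given weight function, which is all that pricing requires. It does not give the partition of~\cite{DDO,DHK} into disjoint sets, any one of which can be deleted. Can that partition be obtained from separators as well?

\end{document}
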